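\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, indentfirst, url, hyperref}
\hypersetup{colorlinks=true, citecolor=black, linkcolor=black, urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Thresholds for the Leading Eigenvalue of\\ Barab\'asi--Albert Graphs with Growing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The leading eigenvalue of a preferential attachment graph comes from a single hub when the graph is sparse and from the mean adjacency matrix when it is dense. We study the range in between, for the Barab\'asi--Albert (B--A) multigraph on $n$ vertices grown from the clique $K_{m+1}$ with $m$ edges per new vertex, where $m\to\infty$ and $m\le n/2$. For $m=cn$, Miller and Rysmakhanov gave a rank-one formula for this eigenvalue with an error bounded in probability. We show that the error diverges as soon as $m=o(n)$, and that the formula stays correct to first order exactly down to $m_1=(162\,n/\log^4 n)^{1/3}$. There is a second threshold $m_2=(8n\log^2 n/25)^{1/5}$. At a constant factor away from the thresholds, the leading eigenvector follows the mean matrix above $m_1$, spreads half of its mass evenly over the initial clique between $m_2$ and $m_1$, and puts half of its mass on one vertex below $m_2$. In the last phase the eigenvalue has Gumbel fluctuations. For $m\ge n^{1/5+\varepsilon}$ we prove a central limit theorem. Its variance is bounded away from zero, so the order of the error in the dense formula is optimal, and it is bounded if and only if $\liminf m/m_1>1$.

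\newpage
\tableofcontents
\newpage

\section{Introduction}
\subsection{Background and related work}

In the Barab\'asi--Albert (B--A) model \cite{BA}, each new vertex sends $m$ edges to older vertices, chosen in proportion to their degrees. The largest adjacency eigenvalue $\lambda_1$ is understood at two extremes. For fixed $m$, and in a slightly different version of the model, Flaxman, Frieze and Fenner \cite{FFF} proved that $\lambda_1$ is asymptotic to the square root of the maximum degree. Montealegre and Vu \cite{MV} showed that the eigenvector then has one entry close to $1/\sqrt2$. For $m=cn$ with fixed rational $c\in(0,1/2)$, Miller and Rysmakhanov \cite[Theorem 1.2]{MR} used the fact that the mean matrix is nearly of rank one to prove
\begin{equation}\label{eq:MR}
\lambda_1 \ = \ \alpha(c)\,n+O_{\P}(1),\qquad \alpha(c) \ := \ c+\frac c2\log\frac{2-c}{c}.
\end{equation}
We ask how far \eqref{eq:MR} can be improved, either by shrinking the error or by lowering $m$.

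More is known when the edges are independent. Krivelevich and Sudakov \cite{KS} showed that $\lambda_1$ of $G(n,p)$ is asymptotically the larger of $np$ and the square root of the maximum degree. For prescribed expected degrees with maximum $\Delta$ and second-order average $\rho$, Chung, Lu and Vu \cite{CLV} proved that $\lambda_1\sim\rho$ if $\rho>\sqrt\Delta\log n$, and that $\lambda_1\sim\sqrt\Delta$ if $\sqrt\Delta>\rho\log^2n$. Their result suggests the exponent $1/3$ of our first threshold. However, it does not apply to the B--A model, and the transition takes place inside its logarithmic gap. Gaussian fluctuations of an outlier created by the mean go back to F\"uredi and Koml\'os \cite{FK}; see Dionigi et al.\ \cite{DGHHM} for Chung--Lu graphs in which the mean dominates. Buc-d'Alch\'e and Knowles \cite{BK} prove localization of extreme eigenvectors in inhomogeneous graphs where $\rho$ is at most a small power of $\log n$.

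Farkas et al.\ \cite{Farkas} observed numerically a crossover in the growth of $\lambda_1$ for B--A graphs. Pastor-Satorras and Castellano \cite{PC} gave numerical and mean-field evidence that the leading eigenvector of a scale-free network can sit either on a hub or on a dense core. The closest rigorous analogue of our second threshold is the ground-state transition of Aizenman, Shamis and Warzel \cite[Theorem 2.1]{ASW}, for a rank-one matrix plus an independent Gaussian diagonal. We find that the initial clique of the B--A graph behaves like their operator, with the square roots of the degrees as the diagonal.

Our main tool is a scalar equation that determines $\lambda_1$ from the degrees, up to an error $\sqrt m\,(\log n)^{O(1)}$, in the whole range of $m$ that we consider (Theorem \ref{thm:scalar}). We obtain it by directing each edge toward its older end. The square of the resulting noise matrix is small, so one congruence removes the noise. The fluctuations can be much smaller than $\sqrt m$, and we reach them by resampling one edge together with all the edges that copied it.

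\subsection{Model and notation}

Throughout, $m=m(n)$ is a sequence of integers with
\begin{equation}\label{eq:range}
m\ \to\ \infty,\qquad m\ \le\ n/2 .
\end{equation}
Apart from this wider range, the model is the one in \cite{MR}.
\medskip

\noindent\textbf{Initialization:} The vertices $1,\dots,t_0$, where $t_0:=m+1$, form a complete simple graph. We call it the clique.
\medskip

\noindent\textbf{Preferential attachment:} For $k=t_0+1,\dots,n$, vertex $k$ sends out $m$ edges. Given the history $\F_{k-1}$, their endpoints are independent with law
\[
p_k(j)\ :=\ \frac{d_j(k-1)}{m\nu_{k-1}}\quad(j<k),\qquad \nu_t\ :=\ 2t-m-1 .
\]
Here $d_j(t)$ is the degree of $j$ at time $t$, and $m\nu_t$ is the sum of the degrees. Parallel edges are kept. We write $d_j:=d_j(n)$. The final graph is connected. Its adjacency matrix is $M$, its largest eigenvalue is $\lambda_1$, and $x$ is the corresponding positive unit eigenvector.
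\medskip

\noindent\textbf{Deterministic scales:} Set $g_t:=1$ for $t\le t_0$ and $g_{t+1}:=(1+1/\nu_t)g_t$ for $t\ge t_0$. Define
\[
v_j:=1/g_j,\qquad \rho:=\norm v^2,\qquad \hat v:=v/\sqrt\rho,\qquad G:=g_n,\qquad \tau:=\log G,\qquad \Delta:=mG .
\]
Then $\E d_j=\Delta v_j$. We will see that $\rho\sim\alpha(m/n)n$ and $\Delta\sim\sqrt{m(2n-m)}$. The two thresholds are
\[
m_1\ :=\ \left(\frac{162\,n}{\log^4n}\right)^{1/3},\qquad m_2\ :=\ \left(\frac{8\,n\log^2n}{25}\right)^{1/5}.
\]

\noindent\textbf{Conventions:} Norms are Euclidean or operator norms, $\be_j$ is a coordinate vector, and $\chi:=t_0^{-1/2}\sum_{j\le t_0}\be_j$. The letters $C$ and $\delta$ denote large and small positive constants that may change from line to line, and $n$ is always large. ``With high probability'' means with probability $1-o(1)$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $K$ there is a $C$ such that $\P(|X|>Y\log^Cn)\le n^{-K}$ for large $n$, uniformly in all indices. Polynomially many such bounds hold simultaneously. If $|X|\le n^{O(1)}$, we may take expectations in such a bound at the cost of an additive $n^{-K}$. We pass to subsequences freely when proving limits.

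\subsection{Main results}

All three theorems concern the model above, under \eqref{eq:range}.

\begin{theorem}[Range of the rank-one formula]\label{thm:first}
We have
\[
\lambda_1\ =\ (1+o_{\P}(1))\max\left\{\alpha(m/n)\,n,\ \sqrt\Delta\right\}.
\]
The ratio $\lambda_1/(\alpha(m/n)n)$ tends to $1$ in probability if and only if $\liminf m/m_1\ge1$. If $m=o(n)$, then $\lambda_1-\alpha(m/n)n\to\infty$ in probability.
\end{theorem}

\begin{theorem}[Three phases]\label{thm:phases}
Errors in vectors are measured in Euclidean norm.
\begin{itemize}
\item[(a)] If $\liminf m/m_1>1$, then $x=\hat v+o_{\P}(1)$.
\item[(b)] If $\limsup m/m_1<1$ and $\liminf m/m_2>1$, then
\[
x\ =\ \frac1{\sqrt2}\left(\chi+\frac{M\chi}{\sqrt\Delta}\right)+o_{\P}(1),\qquad
\lambda_1\ =\ \sqrt\Delta+\frac{(1+o_{\P}(1))\,m}{2\left(1-(m/m_1)^{3/4}\right)} .
\]
The restriction of $x$ to the clique is $\chi/\sqrt2+o_{\P}(1)$.
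\item[(c)] If $\limsup m/m_2<1$ and $j_*$ is a vertex of maximum degree, then
\[
x\ =\ \frac1{\sqrt2}\left(\be_{j_*}+\frac{M\be_{j_*}}{\sqrt\Delta}\right)+o_{\P}(1).
\]
Moreover, if $b$ is the upper $1/m$-quantile of the standard normal law, then for all $u\in\R$,
\[
\P\left(2\sqrt{m/\Delta}\,\big(\lambda_1-\sqrt\Delta\big)\le b+u/b\right)\ \to\ \exp(-e^{-u}).
\]
\item[(d)] If $(m/m_1-1)\sqrt{\log n}\to t\in\R$, then in probability
\[
\ip x{\hat v}^2\ \to\ \frac12\left(1+\frac t{\sqrt{t^2+32/3}}\right).
\]
\end{itemize}
\end{theorem}

For $g\ge1$, let $W_g:=\max\{1,Ug\}$ with $U$ uniform on $[0,1]$.

\begin{theorem}[Fluctuations]\label{thm:clt}
Suppose that $m\ge n^{1/5+\varepsilon}$ for a fixed $\varepsilon>0$. Then $\Var\lambda_1$ is bounded away from zero, and $(\lambda_1-\E\lambda_1)/\sqrt{\Var\lambda_1}$ converges in law to a standard normal variable. The variance behaves as follows.
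\begin{itemize}
\item[(a)] If $m/n\to c\in(0,1/2]$, then, with $G_c:=\sqrt{(2-c)/c}$,
\[
\Var\lambda_1\ \to\ 4\int_1^{G_c}\left(1-\frac{\log g}{1+\log G_c}\right)^2\frac{2g-1-(1+\log g)^2}{g^3}\,dg .
\]
\item[(b)] If $m=o(n)$ and $m/m_1\to\mu\in(1,\infty]$, then
\[
\Var\lambda_1\ \to\ \int_1^\infty\Var\left(\frac{2W_g-\mu^{-3/2}}{(W_g-\mu^{-3/2})^2}\right)\frac{dg}g\ <\ \infty .
\]
For $\mu=\infty$ this limit equals $1$.
\item[(c)] If $m/m_1\to\mu\in[0,1]$, then $\Var\lambda_1\to\infty$. If $\mu<1$, then $\Var\lambda_1\sim\sqrt{n/(32m^3)}$.
\end{itemize}
In particular, in this range of $m$, no deterministic sequence approximates $\lambda_1$ within $o_{\P}(1)$, and some deterministic sequence approximates it within $O_{\P}(1)$ if and only if $\liminf m/m_1>1$.
\end{theorem}

Thus the variance passes from order $1$ to order $\log^2n$ as $m$ drops by a constant factor across $m_1$. We do not determine the eigenvector when $m/m_2\to1$, or the limit law of $\lambda_1$ when $(1-o(1))m_2\le m\le n^{1/5+o(1)}$. We make no claim about other initial graphs.

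\section{Finding the degrees}

\subsection{Expected degrees}

As in \cite[Section 2]{MR}, we have $\E[d_j(t)\mid\F_{t-1}]=(1+1/\nu_{t-1})d_j(t-1)$. Hence $\E d_j(t)=mg_tv_j$ for $t\ge\max\{j,t_0\}$. For $k>t_0$ define
\[
w_k\ :=\ m(g_k-g_{k-1})\ =\ mg_{k-1}/\nu_{k-1}.
\]

\begin{lemma}\label{lem:sums}
Uniformly in $t\ge t_0$ and $k>t_0$, we have $\nu_t/t_0\le g_t^2\le(1+C/m)\nu_t/t_0$ and $w_k=(1+O(1/m))v_k$. Uniformly over nonincreasing $f\ge0$ on $[1,G]$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^nv_jf(g_j)\ =\ (m+O(1))\left(f(1)+\int_1^Gf(g)\,dg\right).
\end{equation}
\end{lemma}

\begin{proof}
Passing from $t$ to $t+1$ multiplies $g_t^2/\nu_t$ by $1+1/(\nu_t(\nu_t+2))$, and the product of these factors is $1+O(1/m)$. This gives the first two claims. In \eqref{eq:sum} the clique contributes $t_0f(1)$. The other vertices contribute $(m+O(1))\sum_k(g_k-g_{k-1})f(g_k)$. This Riemann sum has mesh $O(1/m)$, so it is within $O(f(1)/m)$ of the integral.
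\end{proof}

In particular $G^2=(1+O(1/m))(2n-m)/m\ge3-o(1)$, so $\tau\ge1/2$. Taking $f=1,\ 1/g,\ 1/g^2$ gives
\begin{equation}\label{eq:moments}
\sum_jv_j\sim\Delta,\qquad \rho=(m+O(1))(1+\tau)=\alpha(m/n)n+O(\tau),\qquad \sum_jv_j^3=(m+O(1))(2-1/G).
\end{equation}
Thus $m\le\rho\prec m$, and
\begin{equation}\label{eq:ratio}
\left(\frac\rho{\sqrt\Delta}\right)^4\ =\ (1+O(1/m))\,\frac{m^3(1+\tau)^4}{2n-m}.
\end{equation}
If $m=n^{1/3+o(1)}$, then $1+\tau\sim\frac13\log n$ and the right side is asymptotic to $(m/m_1)^3$. If $\log m/\log n$ has a limit other than $1/3$, these two quantities both tend to $0$ or both tend to $\infty$. Therefore
\begin{equation}\label{eq:mu}
m/m_1\to\mu\in[0,\infty]\qquad\Longrightarrow\qquad\rho/\sqrt\Delta\to\mu^{3/4}.
\end{equation}

\subsection{Concentration}

\begin{prop}[Matrix Freedman inequality; Tropp {\cite[Corollary 1.3]{Tropp}}]\label{prop:freedman}
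Let $Y_1,Y_2,\dots$ be martingale differences with values in the $n_1\times n_2$ matrices, with $\norm{Y_i}\le R$. Call the sums over $i\le l$ of the conditional expectations of $Y_iY_i^\top$ and of $Y_i^\top Y_i$ the two variations at time $l$. The probability that, for some $l$, both variations have norm at most $\sigma^2$ and $\norm{\sum_{i\le l}Y_i}\ge u$ is at most
\[
(n_1+n_2)\exp\left(-\frac{u^2/2}{\sigma^2+Ru/3}\right).
\]
\end{prop}

We mostly use the following consequence, for $n_1,n_2\le n$. If each $\norm{Y_i}$ has a predictable upper bound that is $O_\prec(R)$, and both variations are $O_\prec(\sigma^2)$, then $\norm{\sum Y_i}\prec\sigma+R$. To see this, discard the terms whose predictable bound exceeds $R\log^Cn$.

\begin{lemma}\label{lem:urn}
Let $k\ge t_0$ and $Z(k)=z\ge1$. Suppose that for $t>k$, given the past, $Z(t)-Z(t-1)$ is binomial with $m$ trials and mean $Z(t-1)/\nu_{t-1}$. Then $X(t):=Z(t)g_k/(zg_t)$ satisfies
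\[
\P\left(\max_t|X(t)-1|\ge u\right)\ \le\ 2\exp\left(-\frac{zu^2}{2+3u}\right),\qquad u>0 .
\]
\end{lemma}

\begin{proof}
The increment $X(t)-X(t-1)$ is a sum of $m$ conditionally independent centered terms, each bounded by $1/z$. Its conditional variance is at most $(g_k/z)X(t-1)(g_t-g_{t-1})/g_t^2$. Up to the first time that $|X-1|\ge u$, these variances sum to at most $(1+u)/z$. Apply Proposition \ref{prop:freedman}.
\end{proof}

The lemma applies to every degree, with $z=m$ and $X_j(t):=d_j(t)/\E d_j(t)$. Hence $X_j(t)=1+O_\prec(m^{-1/2})$.

Let $A_{kj}$ be the number of edges sent by $k>t_0$ to $j<k$, and let $P_{kj}:=mp_k(j)$ be its conditional mean. All other entries of the $n\times n$ matrices $A$ and $P$ are zero. The \textbf{noise matrix} is
\[
N\ :=\ A-P .
\]
Its rows indexed by the clique vanish. For $k>\max\{j,t_0\}$ and $t\ge\max\{j,t_0\}$ we have
\begin{equation}\label{eq:P}
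P_{kj}=w_kv_jX_j(k-1)=v_kv_j\big(1+O_\prec(m^{-1/2})\big),\qquad
d_j(t)-\E d_j(t)=g_t\sum_{l\le t}v_lN_{lj}.
\end{equation}
For deterministic weights $0\le q_{kj}\le q$, Proposition \ref{prop:freedman}, applied one edge at a time, gives $\sum q_{kj}A_{kj}\prec\sum q_{kj}v_kv_j+q$. In particular,
\begin{equation}\label{eq:entries}
A_{kj}\prec1,\qquad (A^\top v)_j\prec mv_j,\qquad (Av)_j\le(Mv)_j\prec mv_j+1 .
\end{equation}

\subsection{The largest degrees}

With $b\sim\sqrt{2\log m}$ as in Theorem \ref{thm:phases}, set
\[
r_j\ :=\ \sqrt{d_j}-\sqrt\Delta,\qquad \omega\ :=\ \tfrac12\sqrt{\Delta/m},\qquad h\ :=\ \omega b .
\]
Let $r_{(1)}\ge r_{(2)}$ be the two largest of $r_1,\dots,r_n$. Given $\epsilon\in(0,1)$, call a vertex $j\le2t_0$ \textbf{irregular} if $r_j>\epsilon h$, or if $j\le t_0$ and $r_j<-\epsilon h$.

\begin{lemma}\label{lem:extreme}
Suppose that $m\le n^{1/4}$.
\begin{itemize}
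\item[(i)] For each $\epsilon\in(0,1)$ there is a $\delta>0$ such that, with high probability, at most $m^{1-\delta}$ vertices are irregular and $d_j\le(1-\delta)\Delta$ for all $j>(1+\epsilon)t_0$.
\item[(ii)] The pair $\big(b(r_{(i)}/\omega-b)\big)_{i=1,2}$ converges in law to the two largest points of a Poisson process of intensity $e^{-u}du$. With high probability, $j_*$ is unique and lies in the clique.
\end{itemize}
\end{lemma}

\begin{proof}
An irregular vertex has $|X_j(n)-1|\ge\epsilon b/(2\sqrt m)$. By Lemma \ref{lem:urn} this has probability at most $2e^{-\epsilon^2b^2/9}$, and Markov's inequality bounds the number of such vertices. For $j>(1+\epsilon)t_0$ we have $g_j^2\ge j/t_0\ge1+\epsilon$. So for small $\delta$, the event $d_j>(1-\delta)\Delta$ forces $X_j(n)-1\ge\delta g_j$. Its probability is at most $2\exp(-\delta^2m\sqrt{j/t_0}/5)$, and the sum over $j$ is $o(1)$. This proves (i).

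For (ii), put $Z_j:=\sqrt m(d_j/\Delta-1)$, so that $r_j=\omega Z_j(1+O(|Z_j|/\sqrt m))$. We first rule out the vertices outside the clique. If $t_0<j\le t_0+m^{2/3}$, then $\P(Z_j>0.9b)\le m^{-0.81+o(1)}$. If $t_0+m^{2/3}<j\le2t_0$, then $g_j-1\ge\delta m^{-1/3}$, so $\P(Z_j>0)\le2\exp(-\delta m^{1/3})$. Together with (i), this shows that with high probability $Z_j\le0.9b$ for all $j>t_0$.

We compare $Z:=(Z_j)_{j\le t_0}$ with a Gaussian vector, using Lindeberg's method and a smoothed maximum as in \cite{Chatterjee, CCK}. By \eqref{eq:P}, $Z$ is the sum over $k>t_0$ of the martingale differences $Y_k:=(v_kN_{kj}/\sqrt m)_{j\le t_0}$. Let $Y_k'$ be independent centered Gaussian vectors with covariance $(v_k^3/m)I$. Since $G\ge m$, \eqref{eq:moments} shows that $Z':=\sum Y_k'$ has independent coordinates of variance $1+O(1/m)$.

The conditional covariance of $Y_k$ has entries $(v_k^2/m)(P_{kj}\mathbf 1_{i=j}-P_{ki}P_{kj}/m)$. Lemma \ref{lem:urn} gives $\E\max_{j\le t_0}|X_j(k-1)-1|^4\le C/m$. Hence the largest entry of the difference of the two covariances has expected absolute value at most $Cv_k^3m^{-5/4}$. Lemma \ref{lem:urn} also bounds all fixed moments of $P_{kj}$, so $\E N_{kj}^{12}\le C$. Bounding the maximum norm by the $\ell^{12}$ norm gives
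\[
\E\norm{Y_k}_\infty^3+\E\norm{Y'_k}_\infty^3\ \le\ Cv_k^3m^{-5/4}.
\]
Let $F$ be a smooth function whose second and third partial derivatives have absolute values summing to at most $B_F$ at every point. Exchange $Y_k$ for $Y_k'$ one index at a time, expanding $F$ to second order around $\sum_{l<k}Y_l+\sum_{l>k}Y_l'$. The linear terms have mean zero, so
\begin{equation}\label{eq:lindeberg}
|\E F(Z)-\E F(Z')|\ \le\ CB_Fm^{-5/4}\sum_kv_k^3\ \le\ CB_Fm^{-1/4}.
\end{equation}

Set $K:=\log^2m$ and $\Phi_i(z):=K^{-1}\log\sum_{|S|=i}\exp(K\sum_{j\in S}z_j)$ for $i=1,2$. This is within $O(1/\log m)=o(1/b)$ of the sum of the $i$ largest coordinates of $z$. Its partial derivatives of order $q\le3$ are $K^{q-1}$ times joint cumulants of the indicators $\mathbf 1_{j\in S}$ for a random $i$-element set $S$. Their absolute values therefore sum to $O(K^{q-1})$. If $F_0$ is smooth with compact support, then $F:=F_0(b(\Phi_1-b),b(\Phi_2-2b))$ has $B_F\le\log^Cm$. By \eqref{eq:lindeberg}, the two largest coordinates of $Z$ have the same rescaled limit as those of $Z'$. For independent Gaussian variables this is the stated Poisson limit \cite[Chapters 1--2]{LLR}.
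\end{proof}

\section{A scalar equation for $\lambda_1$}

\subsection{Bounds on the noise matrix}

Let $D:=\diag(d_j)$, $V:=\diag(v_j)$ and $B:=M-vv^\top-N-N^\top$. An edge $e$ outside the clique has a birth time $k=k(e)$ and an older endpoint $J_e$. Order these edges by birth time, with a fixed order inside each step, and set $\xi_e:=\be_{J_e}-p_k$. These vectors are martingale differences with $\norm{\xi_e}\le2$ and conditional covariance at most $\diag(p_k)$. We have $N=\sum_e\be_k\xi_e^\top$.

\begin{prop}\label{prop:noise}
We have
\begin{gather}
\norm B\prec\sqrt m,\qquad \norm N\prec\sqrt\Delta,\qquad \norm{V^{1/2}N}\prec\sqrt m,\qquad\norm{N^\top v}\prec m,\label{eq:noise1}\\
\norm{N^2}\prec\sqrt{m\Delta},\qquad\norm{N^\top N-D}\prec\sqrt{m\Delta}.\label{eq:noise2}
\end{gather}
\end{prop}

\begin{proof}
The diagonal entries of $B$ are $-v_j^2$. By \eqref{eq:P}, its off-diagonal part has Frobenius norm $O_\prec(\rho/\sqrt m)$. This bounds $B$. For $s\in\{0,1/2\}$, the variations of $V^sN=\sum_ev_k^s\be_k\xi_e^\top$ have norms at most $m$ and $\max_j\sum_kv_k^{2s}P_{kj}\prec\sum_kv_k^{2s+1}$. The variations of $N^\top v=\sum_ev_k\xi_e$ have norms at most $m\rho$. Now Proposition \ref{prop:freedman} and \eqref{eq:moments} give \eqref{eq:noise1}.

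Any sum of vectors $\xi_e$ with a common birth time has $\ell^1$ norm at most $2m$, and its entries are $O_\prec(1)$ by \eqref{eq:P} and \eqref{eq:entries}. Its squared norm is therefore $O_\prec(m)$. This applies to each row $N_j$ of $N$.

Let $N_{<k}$ be $N$ with the rows $k,\dots,n$ replaced by zero. Then $N^2=\sum_e\be_k\xi_e^\top N_{<k}$ is a martingale sum. Its terms have the predictable bound $2\norm{N_{<k}}\le2\norm N$. One variation is diagonal, with entries at most $\sum_jP_{kj}\norm{N_j}^2\prec m^2\le m\Delta$. The other is at most $N^\top\diag_j(\sum_kP_{kj})N$. Since $\sum_kP_{kj}\prec\Delta v_j$, its norm is $O_\prec(\Delta\norm{V^{1/2}N}^2)=O_\prec(m\Delta)$. This bounds $N^2$.

Finally, let $\zeta_e$ be the sum of the $\xi_f$ over the edges $f$ that precede $e$ in the same step. Then
\[
N^\top N\ =\ \sum_e\xi_e\xi_e^\top+Y+Y^\top,\qquad Y\ :=\ \sum_e\xi_e\zeta_e^\top .
\]
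Expanding $\xi_e$ gives $\sum_e\xi_e\xi_e^\top=D-mI-(N^\top P+P^\top N+P^\top P)/m$. As $\norm P\prec m$, this is $D+O_\prec(m+\sqrt\Delta)$. The terms of $Y$ have the predictable bound $2\norm{\zeta_e}\prec\sqrt m$. One variation is at most $\sum_e\norm{\zeta_e}^2\diag(p_k)$, which is $O_\prec(m\Delta)$. The other is at most
\[
\sum_e\zeta_e\zeta_e^\top\ =\ \sum_{i=1}^{m-1}(N^{(i)})^\top N^{(i)},
\]
where $N^{(i)}$ is the sum of $\be_k\xi_e^\top$ over the first $i$ edges of every step. The argument for $N$ also gives $\norm{N^{(i)}}\prec\sqrt\Delta$. Hence $\norm Y\prec\sqrt{m\Delta}$.
\end{proof}

\subsection{Reduction to a diagonal matrix plus a rank-one matrix}

Let $\theta$ be the unique solution, larger than $\max_j\sqrt{d_j}$, of
\begin{equation}\label{eq:secular}
\sum_{j=1}^n\frac{v_j^2}{\Lambda_j}\ =\ 1,\qquad\Lambda_j\ :=\ \theta-\frac{d_j}\theta .
\end{equation}
It exists because the sum decreases from $\infty$ to $0$, and it satisfies $\theta\ge\rho$. Put $\Lambda:=\diag(\Lambda_j)$ and $Q:=\Lambda-vv^\top$. By the Cauchy--Schwarz inequality, $Q$ is positive semidefinite with kernel spanned by $\Lambda^{-1}v$. Let $y$ be the positive multiple of $\Lambda^{-1}v$ with
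\begin{equation}\label{eq:normalization}
\sum_jy_j^2\left(1+d_j/\theta^2\right)\ =\ 1 .
\end{equation}
Let $\gamma$ be the second smallest eigenvalue of $Q$. Restricting $Q$ to $v^\perp$ shows that $\gamma\ge\min_j\Lambda_j$. Also $\gamma\le\theta$.

\begin{theorem}[Scalar equation]\label{thm:scalar}
The event $\{d_1\ge\Delta/2\}$ has probability at least $1-2e^{-m/14}$. On this event,
\[
|\lambda_1-\theta|\ \prec\ \sqrt m,\qquad \norm{x-y-Ny/\theta}\ \prec\ \sqrt m/\gamma,\qquad \norm N/\theta\ \le\ 1+O_\prec(n^{-1/6}).
\]
\end{theorem}

\begin{proof}
The probability bound is Lemma \ref{lem:urn}. On the event we have $\theta\ge\max\{m,\sqrt{\Delta/2}\}$, which implies $\sqrt m/\theta\le Cn^{-1/6}$. The bound on $\norm N$ now follows from \eqref{eq:noise2} and $\norm D\le\theta^2$. Define
\[
T\ :=\ I+N/\theta .
\]
We have $T(I-N/\theta)=I-N^2/\theta^2=I+O_\prec(n^{-1/6})$. So we may assume that $\norm T\le3$ and $\norm{T^{-1}}\le4$. Multiplying out gives the identity
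\[
T^\top(\theta I-N-N^\top)T\ =\ \theta I-\frac{N^\top N}\theta-\frac{T^\top N^2+(N^2)^\top T}\theta .
\]
Also $T^\top v=v+O_\prec(1)$ and $\norm v\prec\sqrt m$. Proposition \ref{prop:noise} therefore yields
\begin{equation}\label{eq:congruence}
T^\top(\theta I-M)T\ =\ Q+\mathcal E,\qquad\norm{\mathcal E}\prec\sqrt m .
\end{equation}
Thus $\theta-\lambda_1=\min_{z\ne0}z^\top(Q+\mathcal E)z/\norm{Tz}^2$. Since $Q$ is positive semidefinite and singular, $|\theta-\lambda_1|\le16\norm{\mathcal E}$.

Applying \eqref{eq:congruence} to $T^{-1}x$ now gives $\norm{QT^{-1}x}\prec\sqrt m$. Hence $x=\ell\,Ty+O_\prec(\sqrt m/\gamma)$ for some $\ell\in\R$. To find $\ell$, write $Qy=0$ as $y=Dy/\theta^2+\ip vyv/\theta$. Since $d_j\prec\Delta v_j$, the bounds \eqref{eq:noise1} give $\norm{N^\top y}\prec\sqrt m$. Together with \eqref{eq:noise2} and \eqref{eq:normalization}, this shows that
\[
\norm{Ty}^2=1+O_\prec(\sqrt m/\theta),\qquad\ip{Ty}y=\norm y^2+O_\prec(\sqrt m/\theta),\qquad \norm y^2\ge1/2 .
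\]
The first relation gives $|\ell|=1+O_\prec(\sqrt m/\gamma)$. The other two, with $\ip xy\ge0$, show that the negative part of $\ell$ is $O_\prec(\sqrt m/\gamma)$. So $\ell=1+O_\prec(\sqrt m/\gamma)$.
\end{proof}

\section{The three phases}

\subsection{The averaged equation}

Define $\bar\theta$, $\bar\Lambda_j$ and $\bar y$ by \eqref{eq:secular} and \eqref{eq:normalization}, with $d_j$ replaced by its mean $\Delta v_j$. The $t_0$ clique terms of these two sums are equal. Hence
\begin{equation}\label{eq:barbounds}
\bar\Lambda_j\ \ge\ \bar\Lambda_1\ \ge\ m,\qquad \bar y_j\ \le\ v_j\bar y_1\ \le\ v_j/\sqrt m .
\end{equation}
Set $\kappa:=1+\sqrt\Delta/m$. If $m\ge n^{1/5+\varepsilon}$, then $\kappa/\sqrt m\le n^{-\delta}$.

\begin{lemma}\label{lem:stable}
Suppose that $m\ge n^{1/5+\varepsilon}$, and let $z:=x-\bar y-N\bar y/\bar\theta$. Then
\[
|\lambda_1-\bar\theta|\prec\kappa\sqrt m,\qquad \norm z+\norm{V^{1/2}(x-\bar y)}\prec\kappa/\sqrt m,\qquad x_j^2\prec v_j/m .
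\]
\end{lemma}

\begin{proof}
The event in Theorem \ref{thm:scalar} fails with superpolynomially small probability, so we work on it. Let $\eta:=\max_j|d_j-\Delta v_j|\prec\Delta/\sqrt m$. At $t=\bar\theta+\eta/\bar\theta$ we have $t-d_j/t\ge\bar\Lambda_j$ for all $j$, so $\theta\le t$. In the same way, $\bar\theta\le\theta+\eta/\theta$. Hence $\theta-\bar\theta$ and $\Lambda_j-\bar\Lambda_j$ are $O_\prec(\kappa\sqrt m)$. By \eqref{eq:barbounds}, the ratios $\theta/\bar\theta$, $\Lambda_j/\bar\Lambda_j$ and $y_j/\bar y_j$ are all $1+O_\prec(\kappa/\sqrt m)$. In particular $1/\gamma\prec1/m$. Theorem \ref{thm:scalar} and the bound $\norm{V^{1/2}N}\prec\sqrt m$ now give the first two claims.

For the third, write $x=Ty+z_0$ with $\norm{z_0}\prec m^{-1/2}$. Entrywise we have $Ty\le y+Ay/\theta$. By \eqref{eq:entries} and \eqref{eq:barbounds}, the $k$th entry of the right side is $O_\prec(m^{-1/2}(v_k+1/\theta))$. Row $j$ of $M$ has sum $d_j\prec\Delta v_j$ and entries $O_\prec(1)$. Therefore
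\[
\lambda_1x_j\ =\ (Mx)_j\ \prec\ m^{-1/2}\left(mv_j+1+\Delta v_j/\theta+\sqrt{\Delta v_j}\right)\ \prec\ \theta\sqrt{v_j/m},
\]
where we used $\Delta v_j\ge1$. Divide by $\lambda_1=\theta+O_\prec(\sqrt m)$.
\end{proof}

We now solve the averaged equation. Put
\[
\beta:=\Delta/\bar\theta^2\in(0,1),\qquad a:=\frac1{1-\beta},\qquad\psi(g):=\frac1{g-\beta}.
\]
Then $\bar\theta=\sum_jv_j\psi(g_j)$ and $\bar y_j=\psi(g_j)/\sqrt\Sigma$, where $\Sigma:=\sum_jv_j(g_j+\beta)\psi(g_j)^2$. The integral $\int_1^G\psi$ lies between $\tau$ and $\tau+\log a$, and $\log a\le\beta a$. So \eqref{eq:sum} gives
\begin{equation}\label{eq:solved}
\bar\theta=(m+O(1))\big(a+\tau+O(\log a)\big),\qquad
\Sigma=(m+O(1))\big((1+\beta)a^2+\tau+O(\beta a)\big).
\end{equation}
The terms $O(\log a)$ and $O(\beta a)$ are nonnegative.

\begin{lemma}\label{lem:averaged}
We have $\bar\theta\sim\max\{\rho,\sqrt\Delta\}$. Suppose also that $m\ge n^{1/5}$ and $m/m_1\to\mu$.
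\begin{itemize}
\item[(i)] If $\mu>1$, then $\beta\to\mu^{-3/2}$ and $\Sigma\sim\bar\theta\sim\rho$.
\item[(ii)] If $\mu\le1$, then $a\to\infty$, and
\[
\bar\theta-\rho\sim ma,\qquad\bar\theta-\sqrt\Delta\sim\sqrt\Delta/(2a),\qquad\Sigma\sim m(2a^2+\tau).
\]
\item[(iii)] If $\mu<1$, then in addition $ma\sim(1-\mu^{3/4})\sqrt\Delta$ and $\Sigma\sim2ma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By definition $\bar\theta\ge\max\{\rho,\sqrt\Delta\}$. Thus $\beta\le\min\{1,G/m\}$, which gives $\beta=o(\tau)$. Along a subsequence where $a$ is bounded, we have $a=1+O(\beta)$, and \eqref{eq:solved} gives $\Sigma\sim\bar\theta\sim\rho$. Along a subsequence where $a\to\infty$, we have $\bar\theta\sim\sqrt\Delta$. This proves the first claim. By \eqref{eq:mu} it follows that $\beta\to\min\{1,\mu^{-3/2}\}$, which proves (i).

Part (ii) follows from \eqref{eq:moments}, \eqref{eq:solved}, $\tau=o(m)$ and $\bar\theta=\sqrt\Delta(1-1/a)^{-1/2}$. If $\mu<1$, then $ma\sim\bar\theta-\rho\sim(1-\mu^{3/4})\sqrt\Delta$. In particular $a\ge\delta\tau$, so $\tau=o(a^2)$.
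\end{proof}

One more observation is used in both localized phases. Suppose that $\limsup m/m_1<1$, and let $u$ be a unit vector supported on the clique. Then $N^\top u=0$, and $\norm{\ip vuv}\le\sqrt{t_0\rho}=o(\sqrt\Delta)$. By \eqref{eq:noise1},
\begin{equation}\label{eq:star}
Nu/\sqrt\Delta\ =\ Mu/\sqrt\Delta+o_{\P}(1),
\end{equation}
uniformly in $u$. The vector $Nu$ vanishes on the clique.

\subsection{The first threshold}

\begin{proof}[Proof of Theorem \ref{thm:phases} for $m\ge n^{1/4}$]
We may assume that $m/m_1\to\mu$. Lemma \ref{lem:stable} and $\norm{N^\top v}\prec m$ give
\begin{equation}\label{eq:overlap}
\ip x{\hat v}\ =\ \ip{\bar y}{\hat v}+o_{\P}(1)\ =\ \bar\theta/\sqrt{\rho\Sigma}+o_{\P}(1).
\end{equation}
If $\mu>1$, this tends to $1$ by Lemma \ref{lem:averaged}(i), which proves (a).

If $\mu<1$, Lemma \ref{lem:averaged} gives $\bar\theta-\sqrt\Delta\sim m/(2(1-\mu^{3/4}))$, and $\lambda_1-\bar\theta=o_{\P}(m)$ by Lemma \ref{lem:stable}. Also $t_0\bar y_1^2=t_0a^2/\Sigma\to1/2$. Since $\beta\to1$, the clique accounts for all but $o(1)$ of the normalization of $\bar y$. So $\bar y=\chi/\sqrt2+o(1)$. Lemma \ref{lem:stable}, the bound on $\norm N$ in Theorem \ref{thm:scalar}, and \eqref{eq:star} now prove (b).

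In (d) we have $\tau=\frac13\log n+O(\log\log n)$, so \eqref{eq:ratio} gives
\[
\sqrt{2\tau}\,\big(\sqrt\Delta/\rho-1\big)\ \to\ -t\sqrt{3/8}.
\]
Write $a=q\sqrt{\tau/2}$. Subtract the second relation in Lemma \ref{lem:averaged}(ii) from the first, and divide by $m\sqrt{\tau/2}$. Since $\sqrt\Delta\sim\rho\sim m\tau$, we get $(1+o(1))q-(1+o(1))/q\to-t\sqrt{3/8}$. So $q$ converges to the positive root of $q-1/q=-t\sqrt{3/8}$. By \eqref{eq:overlap}, the squared overlap converges to
\[
\frac1{1+q^2}\ =\ \frac12\left(1-\frac{q-1/q}{q+1/q}\right)\ =\ \frac12\left(1+\frac t{\sqrt{t^2+32/3}}\right).\qedhere
\]
\end{proof}

\subsection{The second threshold}

\begin{proof}[Proof of Theorem \ref{thm:phases} for $m\le n^{1/4}$]
In this range $\sqrt\Delta/m\ge n^{1/16}$, so $\rho=o(\sqrt\Delta)$ and $\omega\ge\frac12n^{1/16}\sqrt m$. We also have $(m/2h)^4\sim m^5/(8n\log^2m)$. As in \eqref{eq:mu}, it follows that
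\begin{equation}\label{eq:second}
m/m_2\to\mu'\in[0,\infty]\qquad\Longrightarrow\qquad m/(2h)\to(\mu')^{5/4}.
\end{equation}

Put $r:=\theta-\sqrt\Delta>r_{(1)}$. Then
\[
\Lambda_j=(r-r_j)\big(1+\sqrt{d_j}/\theta\big),\qquad \frac1{\Lambda_j}=\frac1{2(r-r_j)}+\frac1{2(\theta+\sqrt{d_j})}.
\]
By \eqref{eq:secular}, $r-r_{(1)}\le\min_j\Lambda_j\le\rho$. Lemma \ref{lem:extreme} gives $r_{(1)}=(1+o_{\P}(1))h$, and so
\begin{equation}\label{eq:thetasmall}
\theta\ =\ (1+o_{\P}(1))\sqrt\Delta .
\end{equation}
It also shows that, with high probability, $v_{j_*}=1$ and $1-r_{(2)}/r_{(1)}\ge1/\log^2m$. Then
\begin{equation}\label{eq:gap}
\Lambda_j\ \ge\ r-r_j\ \ge\ r/\log^2m\qquad(j\ne j_*).
\end{equation}

Fix a small $\epsilon$, and insert the partial fractions above into the terms $j\ne j_*$ of \eqref{eq:secular}. The second fractions contribute $O(\rho/\sqrt\Delta)=o(1)$ in total. We split the first fractions into three groups, using Lemma \ref{lem:extreme}(i).
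\begin{itemize}
\item The vertices $j>(1+\epsilon)t_0$ contribute $O_\epsilon(\rho/\sqrt\Delta)=o(1)$.
\item The irregular vertices contribute at most $m^{1-\delta}\log^2m/r=o(m/r)$, by \eqref{eq:gap}.
\item The remaining vertices contribute between $(1-o(1))t_0/(2(r+\epsilon h))$ and $(1+\epsilon)t_0/(2(r-\epsilon h))$.
\end{itemize}
Since $r\ge(1-o_{\P}(1))h$ and $\epsilon$ is arbitrary, \eqref{eq:secular} becomes
\begin{equation}\label{eq:twoterms}
\frac1{\Lambda_{j_*}}+(1+o_{\P}(1))\frac m{2r}\ =\ 1+o_{\P}(1).
\end{equation}

Suppose first that $\liminf m/m_2>1$. Equation \eqref{eq:twoterms} gives $r\ge(1-o_{\P}(1))m/2$. By \eqref{eq:second}, with high probability $\gamma\ge\min_j\Lambda_j\ge r-r_{(1)}\ge m/C$. The first term of \eqref{eq:twoterms} is then negligible, so $r=(1+o_{\P}(1))m/2$. Each clique vertex that is not irregular has $\Lambda_j=(1+O(\epsilon))m$ and $d_j/\theta^2=1-o_{\P}(1)$. These vertices account for $1-O(\epsilon)$ of the sum in \eqref{eq:secular}. The other coordinates of $\Lambda^{-1}v$ therefore have squared norm at most $O(\epsilon)/\min_j\Lambda_j=O(\epsilon/m)$. Hence $y=\chi/\sqrt2+o_{\P}(1)$. As $m\ge n^{1/5}$, Theorem \ref{thm:scalar} and \eqref{eq:star} give (b).

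Suppose next that $\limsup m/m_2<1$. By \eqref{eq:second} and \eqref{eq:twoterms}, with high probability $\Lambda_{j_*}\le C$, so $r=r_{(1)}+O(1)$. Thus $\lambda_1=\sqrt\Delta+r_{(1)}+o_{\P}(\omega/b)$, and Lemma \ref{lem:extreme}(ii) gives the Gumbel law. By \eqref{eq:secular} and \eqref{eq:gap},
\[
\sum_{j\ne j_*}v_j^2/\Lambda_j^2\ \le\ \log^2m/r\ =\ o_{\P}(1),
\]
so $y=\be_{j_*}/\sqrt2+o_{\P}(1)$. It remains to bound $\gamma$. If $u_{j_*}=0$, the Cauchy--Schwarz inequality gives $\ip vu^2\le(1-1/\Lambda_{j_*})u^\top\Lambda u$, that is, $u^\top Qu\ge u^\top\Lambda u/\Lambda_{j_*}$. By the min-max principle and \eqref{eq:gap}, with high probability $\gamma\ge h/(C\log^2m)\ge n^{1/20}\sqrt m$. Theorem \ref{thm:scalar} and \eqref{eq:star} now give (c).
\end{proof}

The first two assertions of Theorem \ref{thm:first} also follow. For $m\ge n^{1/4}$ use Lemmas \ref{lem:stable} and \ref{lem:averaged}, and for $m\le n^{1/4}$ use Theorem \ref{thm:scalar} and \eqref{eq:thetasmall}. Then apply \eqref{eq:moments} and \eqref{eq:mu}. The last assertion is proved in Section \ref{sec:centering}.

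\section{Fluctuations of the leading eigenvalue}

In Sections \ref{sec:resample} and \ref{sec:clt} we assume that $m\ge n^{1/5+\varepsilon}$.

\subsection{Resampling one edge}\label{sec:resample}

We show that $\lambda_1$ fluctuates like the linear statistic
\[
L\ :=\ \bar y^\top M\bar y+\frac1{\bar\theta}\sum_jd_j\bar y_j^2 .
\]

\begin{prop}[Efron--Stein inequality; {\cite[Theorem 3.1]{BLM}}]\label{prop:ES}
Let $F$ be a square-integrable function of independent variables $U_e$. Let $F^{(e)}$ be its value when $U_e$ is replaced by an independent copy. Then $\Var F\le\frac12\sum_e\E(F^{(e)}-F)^2$.
\end{prop}

We generate the graph by the standard copying rule. An edge $e$ outside the clique has two ends, a tail at $k(e)$ and a head at $J_e$. It picks $U_e$ uniformly among the $m\nu_{k(e)-1}$ edge ends that exist before its step, and $J_e$ is the vertex at that end. The $U_e$ are independent. From now on, $\F_t$ is generated by the choices made up to time $t$.

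Call $f$ a child of $e$ if $U_f$ is the head of $e$. Let $S_e$ consist of $e$ and all its descendants, and put $s_e:=\sum_{f\in S_e}\be_{k(f)}$. The set $S_e$ does not depend on $U_e$, and all its edges have their heads at $J_e$.

\begin{lemma}\label{lem:family}
Let $k=k(e)$, $H:=\sum_fv_{J_f}s_fs_f^\top$ and $\Xi_e:=\ip{s_e}{N\bar y}-|S_e|\bar y_{J_e}$. Then
\[
|S_e|\prec Gv_k,\qquad\ip{s_e}v\prec v_k,\qquad\norm H\prec m\kappa^2,\qquad\E\left[v_{J_e}\Xi_e^2\right]\prec v_k^2 .
\]
\end{lemma}

\begin{proof}
Let $Z(t)$ count the edges of $S_e$ born by time $t$. Lemma \ref{lem:urn} with $z=1$ gives $Z(t)\prec g_tv_k$, which contains the first bound. Summation by parts gives the second:
\[
\ip{s_e}v\ =\ Z(n)v_n+\sum_{t=k}^{n-1}Z(t)(v_t-v_{t+1})\ \prec\ v_k(1+\tau).
\]

Fewer than half of the ends are heads, so an edge has at least $l$ ancestors with probability at most $2^{-l}$. Every edge therefore lies in $O_\prec(1)$ of the sets $S_f$. Using $\ip{s_f}v\prec1$ and \eqref{eq:entries},
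\[
(Hv)_t\ \prec\ \sum_fv_{J_f}(s_f)_t\ \prec\ (Av)_t\ \prec\ mv_t+1\ \le\ (m+G)v_t .
\]
A symmetric nonnegative matrix has norm at most $\max_t(Hv)_t/v_t$. Since $m+G\le m\kappa^2$, the third bound follows.

For the last bound, put $\eta_f:=\ip{\xi_f}{\bar y}$. Then
\[
\Xi_e\ =\ -\sum_{f\in S_e}\ip{p_{k(f)}}{\bar y}+\sum_{t\ge k}\Theta_t,\qquad
\Theta_t\ :=\ \sum_{f\ne f'}\mathbf 1_{f\in S_e}\,\eta_{f'},
\]
where $f$ and $f'$ in $\Theta_t$ run over the edges born at time $t$. By \eqref{eq:P} we have $\ip{p_t}v\prec v_t$, so the first sum is $O_\prec(v_k)$.

Let $\E_t$ denote expectation given $\F_{t-1}$ and $U_e$. Then $\E_t\Theta_t=0$. For an edge $f\ne e$ born at time $t$, we have $m\E_t\eta_f^2\le\sum_jP_{tj}\bar y_j^2\prec v_t$. In particular $\E_k\Theta_k^2\prec v_k$. For $t>k$, the pairs $(\mathbf 1_{f\in S_e},\eta_f)$ are conditionally independent and identically distributed. The conditional probability $\pi$ that $f\in S_e$ satisfies $m\pi=Z(t-1)/\nu_{t-1}\prec v_kv_t/m$. In the expansion of $\Theta_t^2$, the term indexed by $(f_1,f_1')$ and $(f_2,f_2')$ has mean zero unless $f_1'=f_2'$ or $(f_2,f_2')=(f_1',f_1)$. Using the Cauchy--Schwarz inequality in the second case, we get
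\[
\E_t\Theta_t^2\ \le\ m\E_t\eta_f^2\cdot\left(m\pi+m^2\pi^2\right)+m^2\pi\,\E_t\eta_f^2\ \prec\ v_kv_t^2/m .
\]
These bounds sum to $O_\prec(v_k)$. The weight $v_{J_e}$ is determined by $\F_{k-1}$ and $U_e$, so the $\Theta_t$ remain orthogonal under this weight. Hence $\E[v_{J_e}\Xi_e^2]\prec v_k\,\E v_{J_e}\prec v_k^2$.
\end{proof}

\begin{prop}[Linearization]\label{prop:linear}
We have $\Var(\lambda_1-L)\prec\kappa^4/m$.
\end{prop}

\begin{proof}
Resample $U_e$, mark the new quantities with a prime, and drop the index $e$. The heads of the edges in $S$ move from $J$ to $J'$, and nothing else changes. Thus
\[
M'-M\ =\ s(\be_{J'}-\be_J)^\top+(\be_{J'}-\be_J)s^\top .
\]
Given all the original choices, $J'$ has law $p_k$. Put $\phi_j:=\ip s{\bar y}+|S|\bar y_j/\bar\theta$. By Lemma \ref{lem:family}, \eqref{eq:barbounds} and $G/\bar\theta\le\kappa$, we have $\phi_j\prec\kappa v_k/\sqrt m$. Computing $L'-L$ and $x'^\top(M'-M)x$ gives two exact identities:
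\begin{align*}
L'-L&\ =\ (\phi_J+\phi_{J'})(\bar y_{J'}-\bar y_J),\\
\ip x{x'}(\lambda_1'-\lambda_1)&\ =\ \ip sx(x'_{J'}-x'_J)+\ip s{x'}(x_{J'}-x_J).
\end{align*}
Let $R_e$ be the second line minus the first. It is the sum of
\[
R_{e,1}:=(\ip sx-\phi_J)(x'_{J'}-x'_J),\qquad R_{e,2}:=\phi_{J'}\big((x-\bar y)_{J'}-(x-\bar y)_J\big),
\]
and, up to sign, the two terms obtained from these by exchanging the original and resampled graphs. That exchange preserves the joint law, so it is enough to bound $R_{e,1}$ and $R_{e,2}$.

By Lemma \ref{lem:stable}, $(x'_{J'}-x'_J)^2\prec(v_J+v_{J'})/m$. The conditional mean of $v_{J'}$ is $\ip{p_k}v\prec v_k\le v_J$. Moreover $\ip sx-\phi_J=\ip sz+\Xi/\bar\theta$, where $z$ is the vector in Lemma \ref{lem:stable}. Since $\bar\theta\ge m$, Lemma \ref{lem:family} gives
\[
\sum_e\E R_{e,1}^2\ \prec\ \frac1m\E\left[z^\top Hz\right]+\frac1{m^3}\sum_ev_{k(e)}^2\ \prec\ \frac{\kappa^4}m .
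\]
By \eqref{eq:P}, \eqref{eq:entries} and Lemma \ref{lem:stable},
\[
\sum_e\E R_{e,2}^2\ \prec\ \frac{\kappa^2}m\,\E\sum_{k,j}v_k^2(P_{kj}+A_{kj})(x_j-\bar y_j)^2\ \prec\ \kappa^2\,\E\norm{V^{1/2}(x-\bar y)}^2\ \prec\ \frac{\kappa^4}m .
\]
Hence $\sum_e\E R_e^2\prec\kappa^4/m$.

It remains to remove the factor $\ip x{x'}$. We have $\norm{P-P'}\prec\sqrt m$ by \eqref{eq:P}. We also have $\norm{(A-A')\bar y}\le\norm s/\sqrt m$, and $\norm s^2\prec|S|\prec G$ by \eqref{eq:entries}. Therefore $\norm{(N-N')\bar y}/\bar\theta\prec m^{-1/2}$, and Lemma \ref{lem:stable} gives
\[
1-\ip x{x'}\ =\ \tfrac12\norm{x-x'}^2\ \prec\ \kappa^2/m\ \le\ n^{-\delta}.
\]
Consequently
\[
|(\lambda_1'-L')-(\lambda_1-L)|\ \prec\ |R_e|+(\kappa^2/m)\,|L'-L| .
\]
Finally $|L'-L|\prec\kappa v_k/m$, so $\sum_e\E(L'-L)^2\prec\kappa^2$. Apply Proposition \ref{prop:ES}.
\end{proof}

\subsection{The central limit theorem}\label{sec:clt}

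\begin{proof}[Proof of Theorem \ref{thm:clt}]
By \eqref{eq:P}, for $t>t_0$,
\[
A_{tj}-\E A_{tj}=N_{tj}+(g_t-g_{t-1})\sum_{k<t}v_kN_{kj},\qquad d_j-\E d_j=G\sum_kv_kN_{kj}.
\]
Substitute these into $L$, and use $G/\bar\theta=\beta\bar\theta/m$. We obtain $L-\E L=\sum_e\ip{\xi_e}{\Gamma_{k(e)}}$, where
\[
\Gamma_k(j):=\frac{v_k}\Sigma f_k(g_j),\qquad f_k:=2q_k\psi+\frac{\beta\bar\theta}m\psi^2,\qquad
q_k:=g_k\psi(g_k)+\sum_{t>k}(g_t-g_{t-1})\psi(g_t).
\]
Note that $1/g\le\psi(g)\le a/g$ and $q_k\le a+\int_1^G\psi\le C\bar\theta/m$.

Let $\bar p_k(j):=w_kv_j/m$ for $j<k$, which is the mean of $p_k(j)$. Let $\widetilde W_k$ be the value $g_j$ at a vertex $j$ drawn from $\bar p_k$. Define
\begin{equation}\label{eq:sigma}
\sigma_n^2\ :=\ \sum_{k>t_0}m\Var_{\bar p_k}(\Gamma_k)\ \sim\ \frac{m^2}{\Sigma^2}\sum_{k>t_0}\frac{g_k-g_{k-1}}{g_k}\Var f_k(\widetilde W_k).
\end{equation}
Up to factors $1+O(1/m)$, the law of $\widetilde W_k$ gives mass $1/g_k$ to the point $1$, and mass $(g_j-g_{j-1})/g_k$ to $g_j$ for $t_0<j<k$. So it converges to the law of $W_g$ when $g_k\to g$.

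\medskip\noindent\emph{Lower bound.} There are at least $\delta m$ indices $k$ with $1.4\le g_k\le1.5$. For each of them, the events $\widetilde W_k=1$ and $\widetilde W_k\ge1.2$ both have probability at least $\delta$. On the first event $\psi=a$, and on the second $\psi\le a/1.2$. We also have $q_k\ge\delta(1+\tau)$, $\bar\theta\ge ma$ and $\beta a=a-1$. By \eqref{eq:solved},
\begin{equation}\label{eq:lower}
\sigma_n\ \ge\ \delta\,\frac{(1+\tau)a+(a-1)a^2}{a^2+\tau}\ \ge\ \frac\delta2\,a .
\end{equation}

\noindent\emph{Gaussian limit.} We have $\Var_p(\Gamma)=\frac12\sum_{i,j}p(i)p(j)(\Gamma(i)-\Gamma(j))^2$. By \eqref{eq:P}, the conditional variances of the terms $\ip{\xi_e}{\Gamma_{k(e)}}$ therefore sum to $\sigma_n^2(1+O_\prec(m^{-1/2}))$. Each term is bounded by $Ca^2\bar\theta/(m\Sigma)\le C(a+\tau)/m=o(\sigma_n)$. These are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}. So $(L-\E L)/\sigma_n$ is asymptotically standard normal, and $\Var L\sim\sigma_n^2$.

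By \eqref{eq:solved} and \eqref{eq:lower}, $\kappa\le1+\bar\theta/m\prec a\le C\sigma_n$. Proposition \ref{prop:linear} then gives $\Var(\lambda_1-L)/\sigma_n^2\prec\kappa^2/m\le n^{-\delta}$. Thus $\lambda_1$ satisfies the central limit theorem, and $\Var\lambda_1\sim\sigma_n^2\ge\delta$.

\medskip\noindent\emph{The limiting variance.} We have $f_k(g)\le Ca^2\bar\theta/(mg)$ and $\E\widetilde W_k^{-2}\le C/g_k$. So the terms of \eqref{eq:sigma} with $g_k>K$ contribute at most $(C/K)(a^2\bar\theta/\Sigma)^2$. In each case where a limit is claimed, $a^2\bar\theta/\Sigma$ has the order of the claimed standard deviation. It is therefore enough to take the limit of the Riemann sum over bounded $g_k$.

In case (a) we have $\beta\to0$, $m/\Sigma\to1/(1+\log G_c)$ and $q_k=1+\log(G_c/g_k)+o(1)$. Direct integration gives
\[
\Var(1/W_g)\ =\ \frac{2g-1-(1+\log g)^2}{g^2},
\]
and the formula follows.

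In case (b) we have $\tau\to\infty$ and $\beta\to\mu^{-3/2}$. For bounded $g_k$, each of $q_k$, $\bar\theta/m$ and $\Sigma/m$ is asymptotic to $\tau$. So $(m/\Sigma)f_k=2\psi+\beta\psi^2+o(1)$, which gives the formula. For $\mu=\infty$ the limit is
\[
4\int_1^\infty\frac{2g-1-(1+\log g)^2}{g^3}\,dg\ =\ 4\left(2-\frac12-\frac54\right)\ =\ 1 .
\]

In case (c) we have $a\to\infty$, so $\sigma_n\to\infty$ by \eqref{eq:lower}. If $\mu<1$, then $a^2\bar\theta/\Sigma\sim\sqrt\Delta/(2m)$ by Lemma \ref{lem:averaged}(iii). The bounded function $mf_k/(a^2\bar\theta)=\psi^2/a^2+o(1)$ tends to $1$ at $g=1$, and to $0$ uniformly on $g\ge1+\epsilon$ for every $\epsilon>0$. Hence
\[
\sigma_n^2\ \sim\ \frac\Delta{4m^2}\int_1^\infty\frac1g\left(1-\frac1g\right)\frac{dg}g\ =\ \frac\Delta{8m^2}\ \sim\ \sqrt{\frac n{32m^3}} .
\]

Every subsequence has a further subsequence in case (a), (b) or (c). The last sentence of the theorem thus follows from the central limit theorem.
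\end{proof}

\subsection{Failure of the rank-one centering}\label{sec:centering}

\begin{proof}[End of the proof of Theorem \ref{thm:first}]
Let $m=o(n)$, so that $G\to\infty$. By \eqref{eq:moments}, it is enough to show that $(\lambda_1-\rho)/\tau\to\infty$ in probability.

If $m\le n^{1/4}$, this holds because $\lambda_1=(1+o_{\P}(1))\sqrt\Delta$ and $\rho=o(\sqrt\Delta)$. If $n^{1/4}\le m\le2m_1$, then $\beta\ge\delta$ by Lemma \ref{lem:averaged}. The clique terms of $\bar\theta=\sum_jv_j\psi(g_j)$ give $\bar\theta-\rho\ge\beta m$, while $\lambda_1-\bar\theta=o_{\P}(m)$.

Now let $m\ge2m_1$. Then $\Var\lambda_1=O(1)$ by Theorem \ref{thm:clt}, and so $\E\lambda_1\sim\rho$. For $k>t_0$, the conditional mean of $(A^\top\hat v)_k$ given $\F_k$ is deterministic, because $d_k(k)=m$. For $g_k\ge1.4$ we compare the clique with the vertices having $g_j\ge1.2$, as above, to get
\[
\Var\,(M\hat v)_k\ \ge\ \Var\,(A\hat v)_k\ \ge\ \frac m\rho\,\E\Var_{p_k}(v)\ \ge\ \frac{\delta mv_k}\rho .
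\]
Lemma \ref{lem:sums} gives $\norm{\E M\hat v}\ge\hat v^\top\E M\hat v\ge\rho-C\tau$. Therefore
\[
\E\lambda_1^2\ \ge\ \E\norm{M\hat v}^2\ \ge\ (\rho-C\tau)^2+\delta m\Delta/\rho .
\]
It follows that $\E\lambda_1\ge\rho-C\tau+\delta G/\tau^2$. Since $G=e^\tau\to\infty$ and the variance is bounded, the claim follows.
\end{proof}

\section{AI statement}
This paper was written by an AI system. Its proofs have not been checked by a proof assistant, and its formulas have not been tested numerically.

\end{document}
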